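# Variational Bayesian Federated Learning at the Exact Minimax Rate: Collaboration, Sparsity and Unknown Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (FL) should let clients with little data profit from one another. However, the known generalization bound for the variational method pFedBayes is one that each of the $N$ clients can reach alone with its own $n$ samples. We prove an oracle inequality for pFedBayes in which the size of the network is charged to all $Nn$ samples. We then describe heterogeneity by the error of approximating the clients with $K$ functions, for every $K$, and determine the minimax rate of Hölder regression for every such profile. With a penalized choice of architecture, the sparse variant sFedBayes attains this rate up to a constant, without knowing the profile, the smoothness or the intrinsic dimension. The Gaussian method pFedBayes attains it up to an additive term $(\log\log n)/n$, and we show that this term is real. In particular, one global distribution suffices to learn any number of unknown clusters.

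## 1 Introduction

Federated learning trains models on data that remain with their owners [3]. When the clients are heterogeneous and their samples are small, neither one common model nor separate local models are satisfactory. Zhang et al. [1], [2] address this with Bayesian neural networks. The server learns a global distribution over weights, and each client uses it as the prior in variational inference. Their methods are pFedBayes (Gaussian weights), sFedBayes (Bernoulli–Gaussian weights) and cFedBayes (several global distributions).

Their main result [1, Theorem 1] bounds the average Hellinger error, with dominating probability, by
$$C\chi_n\log^{2\delta}n+C'\chi_n+\frac{C''}{N\zeta}\sum_{i=1}^N\xi_n^i. \tag{1}$$
Here $\chi_n$ is the complexity of the network divided by $n$, $\xi^i_n$ is a squared sup-norm approximation error, $\zeta$ is the weight of the KL term, $\delta>1$, and $C',C''$ are diverging sequences. For $\beta$-Hölder functions of data with intrinsic dimension $d$, this gives $n^{-2\beta/(2\beta+d)}$ times a power of $\log n$.

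That rate is nearly optimal for unrelated clients. It does not improve with $N$, even when all clients are identical. This paper determines how much the methods gain from collaboration, and shows that over a wide family of heterogeneity classes no method gains more.

### 1.1 Main Contributions

We first prove an oracle inequality (Theorem 1). For $\zeta>1$, it replaces the estimation terms of (1) by $\chi_{Nn}+(S/T)\chi_n$ when $S$ of the $T$ weights need to be personal. The method is not told which weights these are. The case $S=T$ gives (1) without its first term.

Then, we find the minimax rate under an arbitrary heterogeneity profile. Suppose that, for every $K$, the clients can be approximated by $K$ functions with mean squared error $\Delta_K^2$. The rate is
$$\min\Big\{n^{-\frac{2\beta}{2\beta+d}},\ \min_{1\le K\le N}\Big[\Delta_K^2+\Big(\frac K{Nn}\Big)^{\frac{2\beta}{2\beta+d}}+\frac{\log K}n\Big]\Big\}. \tag{2}$$
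pFedBayes attains it up to $(\log\log n)/n$ (Theorem 2), no estimator improves on it (Theorem 3), and sFedBayes attains it up to a constant (Theorem 4). Clusters need not be separated or balanced.

Finally, we give a two-cluster example, with truncated network outputs, in which pFedBayes has error of order exactly $(\log\log n)/n$ while sFedBayes has error $O(1/n)$ (Theorem 5).

As in [1], the results concern minimizers of the variational objective. They make no claim about the convergence of gradient methods.

### 1.2 Related Works

*Bayesian federated learning* has been analyzed in [1], [2] and, by similar client-by-client arguments, in [4], [5]. Gains from a learned prior are known in PAC-Bayesian meta-learning [6]. Riou et al. [7] obtain fast rates there for bounded losses, using a posterior over priors. Our oracle inequality builds on the fractional-posterior argument of [8], [9] and the penalized architecture selection of [10]. We handle the data-dependent prior by transporting it to a grid, an idea used for empirical Bayes by Donnet et al. [11].

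*Minimax theory for related tasks* includes the alternative between pooling and local training [12], adaptive multi-task learning [13] and clustered FL [14], all in parametric models. The split of a rate into a pooled term and a labeling term $(\log K)/n$ appears for structured linear models in Gao et al. [15]. Nonparametric transfer is studied by Cai and Pu [16]. Ren et al. [17] treat a shared function plus group offsets with deep networks, obtaining upper bounds with logarithmic factors. For Hölder components, that model is a special case of Section 5, where we give the exact rate.

*Regression with ReLU networks* adapts to intrinsic dimension up to logarithmic factors [18]; see also [19]. For one client on a cube, the logarithms were removed for least squares by Ou and Bölcskei [20] in the Lipschitz case and by Nagler [21] for all smoothness. We need a mean-square approximation of many functions at once, on a low-dimensional set and at bounded width. Our construction combines known devices: bit extraction [22]–[24], Cantor codes [25], retrieval by hashing [26], [27], and the Kolmogorov–Tikhomirov code [28].

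## 2 Problem Formulation

Client $i\in\{1,\dots,N\}$ observes
$$y^i_j=f^i(x^i_j)+\varepsilon^i_j,\qquad x^i_j\sim\nu^i,\quad \varepsilon_j^i\sim\mathcal N(0,1),\quad j=1,\dots,n.$$
All inputs and noises are independent, and the noise variance is normalized to one. The distributions $\nu^i$ on $[0,1]^{r_0}$ may differ, and $\|\cdot\|_i$ is the norm of $L^2(\nu^i)$. We assume $\|f^i\|_\infty\le F$.

Let $f_\theta$, $\theta\in\mathbb R^T$, be a fully connected network with $L$ hidden layers of width $M$. Its output may be truncated to $[-\bar F,\bar F]$, where $F\le \bar F\le\infty$. The value $\bar F=\infty$ gives the plain network, and only Theorem 5 needs $\bar F<\infty$. Fix $B\ge1$ and define
$$G=(3B)^{L+1}(r_0+2)(M+2)^L,\qquad \chi_t=\frac{T\log(tG)}t,\qquad \Gamma=13\,T\log(NnG).$$
Each of $T$, $5(L+1)$ and $5B$ is at most $G$. Hence, for $M\ge2$ and $T\le n$, our $\chi_n$ has the same order as the one in [1].

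In **sFedBayes**, the global distribution $w$ and the local distributions $q^i$ range over the products
$$\bigotimes_{m=1}^T\big[\lambda_m\mathcal N(\mu_m,\sigma_m^2)+(1-\lambda_m)\delta_0\big],\qquad \lambda_m\in[0,1],\quad \mu_m^2+\sigma_m^2\le4B^2.$$
In **pFedBayes**, all $\lambda_m$ equal one. The moment constraint expresses the bounded-weight assumption of [1]. We allow $\sigma_m=0$ so that minimizers exist.

Let $\ell^i(\theta)=\frac12\sum_j[(y^i_j-f_\theta(x^i_j))^2-(\varepsilon^i_j)^2]$. This is the negative log-likelihood up to a term free of $\theta$. Given a set $\mathcal A\subseteq\mathbb N^2$ of architectures, let $(\hat w,\hat q^1,\dots,\hat q^N)$ be a measurable minimizer of
$$\mathcal J=\sum_{i=1}^N\Big[\mathbb E_{q^i}\ell^i+\zeta\,\mathrm{KL}(q^i\|w)\Big]+\zeta\Gamma \tag{3}$$
over $(L,M)\in\mathcal A$ and the corresponding family. When $\mathcal A$ is a single architecture, the last term is constant and (3) is the bilevel problem of [1]. Otherwise the server also compares penalized optimal values across architectures.

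As in [1], the average generalization error is
$$\mathrm{Err}=\frac1N\sum_{i=1}^N\mathbb E_{\hat q^i}H_i^2(\theta),\qquad H_i^2(\theta)=\int\big(1-e^{-(f_\theta-f^i)^2/8}\big)\,d\nu^i .$$

Positive constants $c,C$ may change from line to line. They may depend on $\zeta,B,F$. From Section 3.2 on, they may also depend on $r_0$, $d$, the smoothness exponents, the number $A$ of summands and the constants in the assumptions on $\nu^i$. They never depend on $N$, $n$, the Hölder radii or the profiles. Proofs not given in the text are in the Appendices.

## 3 Personalized Bayesian Federated Learning with Gaussian Distribution

### 3.1 Theoretical Analysis

**Assumption 1.** The activation function is 1-Lipschitz, and its value at zero lies in $[-1,1]$.

The trained distribution $\hat w$ depends on all the data. The proof of [1, Lemma 1] applies to it a bound established for a fixed prior. The next lemma holds uniformly in $w$, and the price $\Gamma$ of this uniformity is paid once for the whole federation.

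**Lemma 1.** *Let Assumption 1 hold. Let $\alpha>0$ and $\omega\in\mathbb R$ satisfy $a:=\max\{1,\alpha,|\omega|\}\le Nn$ and*
$$\mathbb E\exp\{\omega nH_i^2(\theta)-\alpha\ell^i(\theta)\}\le1 \tag{4}$$
*for every client, architecture and fixed $\theta$. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le a(F+5)$ such that, simultaneously for all architectures and all $w,q^1,\dots,q^N$ in the sFedBayes family,*
$$\sum_i\mathbb E_{q^i}\big[\omega nH_i^2-\alpha\ell^i\big]\le\sum_i\mathrm{KL}(q^i\|w)+\Gamma+Z .$$

Combining this lemma with the optimality in (3) gives the generalization bound.

**Theorem 1.** *Let Assumption 1 hold and let $\zeta>1$. Both methods satisfy*
$$\mathbb E\,\mathrm{Err}\le\frac{\zeta}{\zeta-1}\inf\Big\{\frac1{8N}\sum_i\mathbb E_{q^i}\|f_\theta-f^i\|_i^2+\frac{\zeta}{4Nn}\Big(\sum_i\mathrm{KL}(q^i\|w)+\Gamma+F+5\Big)\Big\}, \tag{5}$$
*where the infimum is over $\mathcal A$ and the method's family. In particular, take an architecture in $\mathcal A$ and vectors $\theta^1,\dots,\theta^N\in[-B,B]^T$ that agree outside a set of $S$ coordinates. Then*
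$$\mathbb E\,\mathrm{Err}\le C\Big(\chi_{Nn}+\frac ST\chi_n+\frac1N\sum_i\|f_{\theta^i}-f^i\|_i^2\Big). \tag{6}$$
*For $\zeta=1$ and a single architecture, (6) holds with $S=T$.*

**Remark 1.** Take $S=T$ and apply Markov's inequality. For every fixed $\zeta\ge1$, this gives (1) without the term $\chi_n\log^{2\delta}n$, and with $L^2$ in place of sup-norm approximation errors. The proof also shows that an optimization error $\epsilon$ in (3) adds at most $C\epsilon/(Nn)$.

**Remark 2.** The condition $\zeta>1$ cannot be dropped when $S=0$. Take $\zeta=1$, $f^i=0$, $\bar F=\infty$, one architecture and the zero activation, so that $f_\theta$ is the output bias. Fix $n$ and let $N\to\infty$. Problem (3) is then marginal maximum likelihood in the normal–normal model. The fitted prior variance is $\tau^2=(v-1/n)_+$, where $v$ is the empirical variance of the clients' sample means. By the central limit theorem, with probability bounded away from zero, $n\tau^2\in[N^{-1/2},2N^{-1/2}]$ and the moment constraints are inactive. Each $\hat q^i$ then has variance $\tau^2/(1+n\tau^2)$. Hence $\mathbb E\,\mathrm{Err}\ge c/(n\sqrt N)\gg\chi_{Nn}$.

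### 3.2 Minimax Rates under a Heterogeneity Profile

We now measure similarity between the functions $f^i$ themselves, with no assumption on network weights.

**Assumption 2.** The activation is the ReLU. All $\nu^i$ are supported on a set $\mathcal X\subseteq[0,1]^{r_0}$ that can be covered by $C_{\mathcal X}h^{-d}$ balls of radius $h$ for every $h\in(0,1]$, where $d>0$.

Let $\mathcal H^\beta(R)$ consist of the functions on $\mathbb R^{r_0}$ whose derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $R$.

A *profile* is any nonnegative sequence $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_N)$ with $\Delta_N=0$. The class $\mathcal F(\beta,R,\boldsymbol\Delta)$ consists of the tuples $(f^1,\dots,f^N)$ of functions in $\mathcal H^\beta(R)$ such that
$$\min_{g_1,\dots,g_K\in\mathcal H^\beta(R)}\ \frac1N\sum_{i=1}^N\min_{k\le K}\|f^i-g_k\|_i^2\le\Delta_K^2,\qquad K=1,\dots,N.$$
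Define $\phi(t)=R^2(1+R^2t)^{-2\beta/(2\beta+d)}$ and
$$\rho(\beta,R,\boldsymbol\Delta)=\min\Big\{\phi(n),\ \min_{K\le N}\Big[\Delta_K^2+\phi\Big(\frac{Nn}K\Big)+\frac{\log K}n\Big]\Big\}. \tag{7}$$
For $R=1$ this has the order of (2).

Different components of the regression functions may be shared in different ways. We therefore allow sums of a fixed number $A\ge1$ of classes:
$$\mathcal F=\sum_{a=1}^A\mathcal F(\beta_a,R_a,\boldsymbol\Delta_a),\qquad \rho=\sum_{a=1}^A\rho(\beta_a,R_a,\boldsymbol\Delta_a), \tag{8}$$
where $R_1=1$ and $0<R_a\le1$. For these classes $F=A$.

To apply (5), we store all cluster centers in shared weights and let each client supply only a label. It is convenient to describe narrow networks as *programs*. A program acts on real registers, which initially hold the inputs or zero. An instruction replaces one register by an affine function of the registers, or by its positive part, with all coefficients in $[-1,1]$.

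Storing each register $t$ as $(t_+,(-t)_+)$ turns a program with $p$ registers and at most $L$ instructions into a ReLU network of width $2p$ and depth $L$. Its parameters lie in $[-1,1]$. For a binary string $u$, write $\langle u\rangle=\sum_l2u_l3^{-l}$.

**Lemma 2.** *Let Assumption 2 hold and let $J\ge1$ be an integer. Give $g_1,\dots,g_K\in\mathcal H^\beta(1)$ distinct labels $u^1,\dots,u^K\in\{0,1\}^{\lceil\log_2K\rceil}$. There is a program with at most $C$ registers and $C\sqrt{K2^{Jd}}$ instructions that computes a function $\Phi(x,t)\in[-1,1]$ satisfying*
$$\frac1N\sum_i\big\|\Phi(\cdot,\langle u^{\kappa(i)}\rangle)-g_{\kappa(i)}\big\|_i^2\le C2^{-2J\beta}$$
*for every assignment $\kappa$ of clients to labels. Moreover, $\mathcal H^\beta(1)$ contains a $C2^{-J\beta}$-net for the sup norm on $\mathcal X$ with at most $\exp(C2^{Jd})$ elements.*

**Theorem 2.** *Let Assumption 2 hold, $\zeta>1$ and $\mathcal A=\mathbb N^2$. For every class (8) and all $N,n\ge1$, pFedBayes satisfies*
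$$\sup_{\mathcal F}\mathbb E\,\mathrm{Err}\le C\Big(\rho+\min\Big\{\rho,\frac1n\Big\}\log\log(n+2)\Big).$$
*The same bound holds for the single architecture $M=M_0$, $L=\lceil C_0\sqrt{Nn\rho}\,\rceil$, for suitable constants $M_0,C_0$.*

With $\mathcal A=\mathbb N^2$, the estimator does not depend on the class or on $d$. The bound therefore applies to every federation with its own profile. The next theorem gives the lower bound, which also covers estimators that see all the raw data.

**Theorem 3.** *Suppose that all $\nu^i$ equal a distribution $\nu$ with support $\mathcal X$, and that every ball of radius $h\le1$ centered in $\mathcal X$ has mass between $c_\nu h^d$ and $C_\nu h^d$. For every class (8) and all $N,n\ge1$, every possibly randomized estimator $(\hat f^1,\dots,\hat f^N)$ satisfies*
$$\sup_{\mathcal F}\ \mathbb E\,\frac1N\sum_i\int\big(1-e^{-(\hat f^i-f^i)^2/8}\big)\,d\nu\ge c\rho .$$

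## 4 Sparse Personalized Federated Learning with Bernoulli–Gaussian Distribution

The extra term in Theorem 2 comes from expressing a discrete label through Gaussian distributions, which always overlap. The Bernoulli variables of sFedBayes express it exactly.

**Theorem 4.** *Under the conditions of Theorem 2, with either choice of $\mathcal A$, sFedBayes satisfies*
$$\sup_{\mathcal F}\mathbb E\,\mathrm{Err}\le C\rho .$$

Under the design condition of Theorem 3, $\rho$ is therefore the minimax rate, and sFedBayes attains it for all classes (8) at once. The difference between Theorems 2 and 4 is a property of the methods.

**Theorem 5.** *Let $r_0=1$ and let each $\nu^i$ be uniform. Use the ReLU, $\zeta>1$, $\mathcal A=\mathbb N^2$ and a fixed $\bar F\in[2,\infty)$. Let $f^i\equiv(-1)^i$. For all sufficiently large $n$ and all even $N\ge n$, pFedBayes satisfies*
$$c\,\frac{\log\log n}n\le\mathbb E\,\mathrm{Err}\le C\,\frac{\log\log n}n,$$
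*whereas sFedBayes satisfies $\mathbb E\,\mathrm{Err}\le C/n$. The constants may depend on $\bar F$.*

To separate the two clusters, Gaussian local distributions must spend about $\frac12\log\log n$ in KL divergence per client. The proof shows that the same expenditure also lets them fit noise, and that every minimizer does so.

## 5 Clustered Federated Learning with One Global Distribution

cFedBayes maintains $K$ global distributions for a given $K$. Its guarantee [1, Theorem 3] is stated for each cluster, and still depends only on the local sample size. For the error averaged over all clients, Theorems 3 and 4 show that one global distribution is already minimax optimal.

The table evaluates (7) and (8), with $p=2\beta/(2\beta+d)$. The first three rows have radius one.

| Heterogeneity | Minimax rate, attained by sFedBayes |
|---|---|
| At most $K$ distinct functions, unknown labels | $\min\{n^{-p},\ (K/(Nn))^p+(\log K)/n\}$ |
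| Mean squared distance at most $\Delta^2$ from one function | $\min\{n^{-p},\ (Nn)^{-p}+\Delta^2\}$ |
| $\Delta_K=K^{-1/s}$ for $K<N$, with $s$ fixed and $n\ge2$ | $\min\{n^{-p},\ (Nn)^{-2\beta/(2\beta+d+s\beta)}+(\log n)/n\}$ |
| $K$ clusters plus arbitrary personal offsets in $\mathcal H^{\beta'}(R)$ | First row plus $R^2(1+R^2n)^{-2\beta'/(2\beta'+d)}$ |

The third profile is that of a population with $s$ latent Lipschitz coordinates. Its rate follows by balancing $K^{-2/s}$ against each of the other two terms in (2).

For example, take $\beta=1$, $d=8$, $N=n$ and a bounded number of unknown clusters. The guarantee improves from $n^{-1/5}$ times a power of $\log n$ to $n^{-2/5}$.

## 6 Conclusions

The variational objective of [1] pools the cost of the shared network across clients when $\zeta>1$. Its sparse version is minimax optimal up to constants for every heterogeneity profile. Its Gaussian version loses at most $(\log\log n)/n$, and can lose that much.

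Several questions remain. The exact rates use narrow, deep networks, and we have not shown that gradient methods find the required minimizers. Subclasses with further structure, such as a shared linear representation, may allow faster rates than their profiles indicate. Guarantees for each individual client would also be useful.

## Appendix A: Proof of Lemmas

### A.1 Proof of Lemma 1

We use the Donsker–Varadhan inequality $\mathbb E_qg\le\mathrm{KL}(q\|\pi)+\log\mathbb E_\pi e^g$ [30] and the following estimate. Here $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Lemma A.1.** *Let the pairs $(\theta_m,\theta'_m)$, $m\le T$, be independent, with $\|\theta_m\|_2,\|\theta'_m\|_2\le3B$ and $\|\theta_m-\theta'_m\|_2\le s$. Then, for every $x\in[0,1]^{r_0}$,*
$$\|f_\theta(x)\|_2,\ \|f_{\theta'}(x)\|_2\le G,\qquad \|f_\theta(x)-f_{\theta'}(x)\|_2\le(L+1)Gs.$$

*Proof.* Put $r_1=\dots=r_L=M$, $G_0=1$ and $G_l=3B(r_{l-1}+2)G_{l-1}$, so that $G_{L+1}=G$. The weights of a layer are independent of its inputs. By Minkowski's inequality and induction, each unit in layer $l$ has norm at most $1+3B(r_{l-1}G_{l-1}+1)\le G_l$. The largest norm $e_l$ of a difference between corresponding units satisfies
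$$e_l\le3Br_{l-1}e_{l-1}+s(r_{l-1}G_{l-1}+1),$$
so $e_l\le lG_ls$. Truncation increases neither quantity. ∎

Write $g^i=\omega nH_i^2-\alpha\ell^i$ and $\mathcal E=\frac12\sum_{i,j}(\varepsilon^i_j)^2$. We always have $\sum_i\mathbb E_{q^i}g^i\le a(Nn+\mathcal E)$. If $\sum_i\mathrm{KL}(q^i\|w)>2aNn$, the claim therefore holds for any $Z\ge a(\mathcal E-Nn)_+$. From now on, assume that this sum is at most $2aNn$.

*Standardizing the prior.* Let $w$ have parameters $(\mu,\sigma,\lambda)$. It is the image of $\pi_\lambda=\bigotimes_m[\mathrm{Bern}(\lambda_m)\otimes\mathcal N(0,1)]$ under the map $\theta_m=\gamma_m(\mu_m+\sigma_mz_m)$. Let $\tilde q^i$ have density $(dq^i/dw)(\theta(\gamma,z))$ with respect to $\pi_\lambda$. Then $\tilde q^i$ is a product over $m$, its image is $q^i$, and $\mathrm{KL}(\tilde q^i\|\pi_\lambda)=\mathrm{KL}(q^i\|w)$. The Donsker–Varadhan inequality applied to $z_m^2/4$ gives
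$$\mathbb E_{\tilde q^i}z_m^2\le8aNn+2\le10(Nn)^2 .$$

*Rounding.* Put $\eta=(NnG)^{-3}$. Round $\mu_m$ and $\sigma_m$ toward zero to multiples $\mu'_m,\sigma'_m$ of $\eta$, and set $\theta'_m=\gamma_m(\mu'_m+\sigma'_mz_m)$. Under $\tilde q^i$, we have $\|\theta_m\|_2\le2B$ and $\|\theta_m-\theta'_m\|_2\le5\eta Nn\le1$. Lemma A.1 gives $\|f_\theta(x)-f_{\theta'}(x)\|_2\le1/(NnG)$.

The function $1-e^{-u^2/8}$ is 1-Lipschitz. Using this for $H_i^2$ and the Cauchy–Schwarz inequality for $\ell^i$, we get
$$\sum_i\mathbb E_{\tilde q^i}\big[g^i(\theta)-g^i(\theta')\big]\le\frac aG+a\sum_{i,j}\frac{|y^i_j|+G}{NnG}\le a(2+\bar y), \tag{9}$$
where $\bar y=(Nn)^{-1}\sum_{i,j}|y^i_j|$.

Next set $\lambda'_m=\eta\lceil\lambda_m/\eta\rceil/(1+\eta)$. Then $\lambda_m\le(1+\eta)\lambda'_m$ and $1-\lambda_m\le(1+\eta)(1-\lambda'_m)$. Hence
$$\mathrm{KL}(\tilde q^i\|\pi_{\lambda'})\le\mathrm{KL}(q^i\|w)+T\eta .$$
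Let $w'$ have parameters $(\mu',\sigma',\lambda')$, and put $U(w')=\prod_i\mathbb E_{w'}e^{g^i}$. The Donsker–Varadhan inequality, (9) and $NT\eta\le1$ give
$$\sum_i\big[\mathbb E_{q^i}g^i-\mathrm{KL}(q^i\|w)\big]\le\log U(w')+a(2+\bar y)+1 .$$

*Summing over the grid.* For fixed $w'$, condition (4) and the independence of the clients give $\mathbb EU(w')\le1$. Each architecture has at most $(G/\eta)^{3T}\le(NnG)^{12T}$ grid points, and $T\ge L+M$. Thus $W=\sum_{L,M}\sum_{w'}e^{-\Gamma}U(w')$ satisfies $\mathbb EW\le\sum_{L,M}e^{-L-M}<\frac12$. The lemma holds with
$$Z=a(\mathcal E-Nn)_++a(2+\bar y)+1+\log(1+W).$$
The mean and variance of $\mathcal E$ both equal $Nn/2$, so $(x-t)_+\le x^2/(4t)$ gives $\mathbb E(\mathcal E-Nn)_+\le\frac14$. Also $\mathbb E\bar y\le F+1$. Therefore $\mathbb EZ\le a(F+5)$. ∎

### A.2 Proof of Lemma 2

Absolute values, minima, maxima and $\mathrm{sat}(t)=\min\{t_+,1\}$ take $O(1)$ instructions. Adding or multiplying by a constant $v$ takes $O(\log(2+|v|))$ instructions, by repeated doubling.

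Strings can be handled as stacks. From $t=\langle u\rangle$, we *pop* the first bit by $e=\mathrm{sat}(3t-1)$ and $t\leftarrow3t-2e$. We *push* a bit $e$ by $t\leftarrow(t+2e)/3$. If $u$ has length $b$, then $b$ pops return $u$ from any starting value in
$$[\langle u\rangle,\ \langle u\rangle+3^{-b}]. \tag{10}$$
Indeed, at each step $3t\in[0,1]$ if the next bit is zero, and $3t\in[2,3]$ if it is one.

**Lemma A.2.** *Let $\mathcal S\subseteq\{0,1\}^b$ have $S\ge1$ elements, and let $v:\mathcal S\to\{0,1\}$. A program with $O(1)$ registers and $O(\sqrt S+b\log^2(2S))$ instructions maps $\langle u\rangle$ to $v(u)$ for every $u\in\mathcal S$.*

*Proof.* Start with $\mathcal S_1=\mathcal S$. At stage $s$, put $P=P_s=\lceil\sqrt{2|\mathcal S_s|}\,\rceil$ and $h_s(u)=\sum_lu_la_l\in\mathbb Z_P^2$, with independent uniform $a_l\in\mathbb Z_P^2$. Two distinct strings collide with probability $P^{-2}$. Let $\mathcal S_{s+1}$ be the set of strings in $\mathcal S_s$ that collide with another one. Its expected size is at most $|\mathcal S_s|/2$, so we can fix the $a_l$ to achieve this bound. No strings remain after at most $1+\log_2S$ stages.

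We choose tables $\tau_s:\mathbb Z_{P_s}^2\to\{0,1\}$, vanishing outside $h_s(\mathcal S_s\setminus\mathcal S_{s+1})$, such that
$$v(u)=\sum_s\tau_s(h_s(u))\pmod 2\qquad(u\in\mathcal S).$$
Work backward from the last stage. For $u\in\mathcal S_s\setminus\mathcal S_{s+1}$, the earlier terms vanish and the later terms are already fixed. No other string of $\mathcal S_s$ uses the cell $h_s(u)$, so that cell can be set as required.

To compute a coordinate $h$ of $h_s(u)$, pop the bits from a copy of $\langle u\rangle$ and add their contributions. After each addition, reduce by $h\leftarrow h-P\,\mathrm{sat}(h-P+1)$. This takes $O(1+b\log(2P))$ instructions.

Given $h_s(u)=(h,h')$, form $\sum_{r=0}^{P-1}\langle\tau_s(r,\cdot)\rangle(1-|h-r|)_+$, which is the code of row $h$. Pop its bits $e_0,\dots,e_{P-1}$ and accumulate $\sum_r(e_r-|h'-r|)_+=\tau_s(h,h')$. Both sums take $O(P)$ instructions, because the counters $h-r$ and $h'-r$ are updated by subtracting one. Addition of bits modulo two is $|e-e'|$. Finally, $\sum_sP_s=O(\sqrt S)$. ∎

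We now prove Lemma 2.

*Locating the input.* Let $\bar\nu=N^{-1}\sum_i\nu^i$, $\delta=2^{-2J\beta}/(2r_0)$ and $x'=(x+\tau)/2$. For $\tau$ uniform on $[0,1)^{r_0}$, each coordinate of $2^Jx'$ is uniform modulo one. Hence we can fix $\tau$ such that, outside a set $E$ with $\bar\nu(E)\le2^{-2J\beta}$, all these coordinates are at distance at least $\delta$ from $\mathbb Z$.

For $x\notin E$, the coordinatewise recursion
$$y_0=x',\qquad e_j=\mathrm{sat}\big(2^J(2y_{j-1}-1)/\delta\big),\qquad y_j=2y_{j-1}-e_j$$
computes the first $J$ binary digits of $x'$ exactly, because $|2y_{j-1}-1|\ge2^{-J}\delta$ in each coordinate. The digits identify the dyadic cube $Q_j$ of side $2^{-j}$ containing $x'$, and $y_j\in[0,1)^{r_0}$ is the relative position in that cube. The recursion takes $O(J^2)$ instructions. At most $C2^{jd}$ cubes of level $j$ meet $(\mathcal X+\tau)/2$.

*Coding a function.* For $g\in\mathcal H^\beta(1)$, put $\tilde g(x')=g(2x'-\tau)$. For each of these cubes $Q$, of level $j$, we construct a polynomial $p_Q$ of degree less than $\beta$ with $|\tilde g-p_Q|\le C2^{-j\beta}$ on $Q$.

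Let $p'$ be the polynomial of the parent cube, or zero if $j=0$. Subtract $p'$ from the Taylor polynomial of $\tilde g$ at a corner of $Q$. Expand the difference in the variable $y_j$, and round its coefficients to multiples of $2^{-j\beta}$. This defines
$$p_Q=p'+2^{-j\beta}\sum_{|\mathbf k|<\beta}m_{Q,\mathbf k}\,y_j^{\mathbf k},\qquad m_{Q,\mathbf k}\in\mathbb Z .$$
The error of $p_Q$ is the Taylor error plus the rounding error. It is therefore at most $C2^{-j\beta}$, with $C$ independent of $j$. The polynomial that was rounded is consequently bounded by $C2^{-j\beta}$ on $Q$. Equivalence of norms on polynomials of bounded degree gives $|m_{Q,\mathbf k}|\le C$.

There are at most $\exp(C2^{Jd})$ possible arrays of integers up to level $J$. Functions with the same array differ by at most $C2^{-J\beta}$ on $\mathcal X$. This proves the claim about the net.

*Evaluating the code.* Start a stack with the label, and push the digits $e_j$ as they are found. At level $j$, the stack holds one of at most $CK2^{jd}$ strings of a common length $O(\log K+j)$. After a constant shift, each $m_{Q_j,\mathbf k}$ is a nonnegative integer with $O(1)$ bits. Lemma A.2 retrieves these bits. Over all levels, the number of instructions is at most
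$$C\sum_{j=0}^J\Big(\sqrt{K2^{jd}}+(\log K+J)^3\Big)\le C\sqrt{K2^{Jd}} .$$

For the monomials we use Yarotsky's formula [29]. With $\Lambda(t)=1-|2t-1|$,
$$\Big|t^2-t+\sum_{s=1}^k4^{-s}\Lambda^{\circ s}(t)\Big|\le4^{-k-1},\qquad t\in[0,1].$$
Combine it with $uv=2(\frac{u+v}2)^2-\frac12u^2-\frac12v^2$ and truncation to $[0,1]$. This computes a value $v\in[0,1]$ within $2^{-J\beta}$ of any $y_j^{\mathbf k}$ in $O(J)$ instructions. The product of $v$ with a bit $e$ is $(v+e-1)_+$.

Add the terms level by level, reusing registers, and truncate the sum to $[-1,1]$. This takes $O(J^2)$ further instructions. For every label, the error is at most $C2^{-J\beta}$ on $\mathcal X\setminus E$ and at most $2$ on $E$. Averaging over the clients proves the lemma. ∎

## Appendix B: Proof of Theorems

We repeatedly use the moment-matching formula of [1, Lemma A.2]. Suppose that $q^i_m=\mathcal N(z_i,s^2)$, where the numbers $z_i$ have mean $\bar z$ and empirical variance $v$. Then $w_m=\mathcal N(\bar z,s^2+v)$ gives
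$$\frac1N\sum_i\mathrm{KL}(q^i_m\|w_m)=\frac12\log\Big(1+\frac v{s^2}\Big). \tag{11}$$
These distributions are admissible if $|z_i|,s\le B$. A *shared* coordinate is one in which $w$ and all $q^i$ have the same point mass. It contributes no KL divergence.

### B.1 Proof of Theorem 1

With $u=f_\theta-f^i$, Gaussian integration gives
$$\mathbb E\ell^i(\theta)=\frac n2\|u\|_i^2,\qquad \mathbb Ee^{-\alpha\ell^i(\theta)}=\Big(\int e^{-\alpha(1-\alpha)u^2/2}\,d\nu^i\Big)^n. \tag{12}$$
Let $0<\alpha<1$ and $\omega=4\alpha(1-\alpha)\le1$. Concavity gives $1-e^{-\omega t}\ge\omega(1-e^{-t})$ for $t\ge0$, so (4) holds.

With $\alpha=1/\zeta$, Lemma 1 yields $\omega Nn\,\mathrm{Err}\le\alpha\min\mathcal J+Z$. Take expectations, bound $\min\mathcal J$ by its value at any deterministic candidate, and use (12). Since $\alpha/\omega=\zeta/(4(\zeta-1))$, we obtain (5).

For (6), share the coordinates where the $\theta^i$ agree. In the other coordinates take $q^i_m=\mathcal N(\theta^i_m,s^2)$ with $s^2=1/(nG^4)$. By (11), the average KL divergence is at most $3S\log(nG)$. By Lemma A.1, $\mathbb E_{q^i}\|f_\theta-f_{\theta^i}\|_i^2\le\mathbf 1\{S\ge1\}/n$. Substituting in (5) gives (6).

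For $\zeta=1$, apply Lemma 1 to each client alone, with $w=q^i=\hat q^i$, $\alpha=\frac12$ and $\omega=1$. Sum the results and use $\sum_i\mathbb E_{\hat q^i}\ell^i\le\min\mathcal J$. This gives
$$\mathbb E\,\mathrm{Err}\le\frac{\mathbb E\min\mathcal J}{2Nn}+13\chi_n+\frac{F+5}n.$$
The same candidate completes the proof. ∎

### B.2 Proof of Theorems 2 and 4

Consider one summand $\mathcal F(\beta,R,\boldsymbol\Delta)$ of (8), with rate $\rho'$, and a tuple $(f^i)$ in it.

*Choosing centers.* We claim that there are $K\le N$, centers $g_k\in\mathcal H^\beta(R)$ and an assignment $\kappa$ such that
$$\frac1N\sum_i\|f^i-g_{\kappa(i)}\|_i^2+\phi\Big(\frac{Nn}K\Big)+\frac{\log K}n\le C\rho'. \tag{13}$$
This is immediate if the second expression in (7) is the smaller one. Otherwise $\rho'=\phi(n)$. If $R^2n<1$, use the single center zero, since $R^2\le2\phi(n)$. If $R^2n\ge1$, use the net of Lemma 2, scaled by $R$, with $2^J\asymp(R^2n)^{1/(2\beta+d)}$. Keep only the at most $N$ centers assigned to clients. Each term of (13) is then at most $C\phi(n)$.

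*Shared weights.* Put $t=Nn/K$. If $R^2t<1$, approximate this summand by zero, with squared error at most $R^2\le2\phi(t)$. Otherwise apply Lemma 2 to the functions $g_k/R$, with $2^J\asymp(R^2t)^{1/(2\beta+d)}$, and multiply the output by $R$. Given the correct labels, the mean squared error is at most $C\rho'$. The number of instructions is at most
$$C\sqrt{K2^{Jd}}\le C\sqrt{Kt\,\phi(t)}\le C\sqrt{Nn\rho'} .$$

*Personal weights.* Nothing more is needed if $K=1$. Let $K\ge2$ and $b=\lceil\log_2K\rceil$. By (13), $1/n\le C\rho'$. An instruction that loads $z_+$ into a register uses $z$ as a single bias of the network. We make such biases personal.

For sFedBayes, load the $b$ bits of the label from $b$ biases and push them onto a stack. In these coordinates, take $q^i_m\in\{\delta_0,\delta_1\}$ and $w_m=\frac12(\delta_0+\delta_1)$. The label is exact, and the KL divergence is $b\log2$.

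For pFedBayes, let $\bar u$ be the client's label in reverse order. Use one bias
$$z\sim\mathcal N\big(\langle\bar u\rangle+\tfrac12 3^{-b},\ s^2\big),\qquad s^{-2}=8\cdot9^b\log(2n).$$
Pop $b$ bits from $z_+$ and push them onto an empty stack. By (10) and the Gaussian tail bound, this produces the exact label with probability at least $1-1/n$. On the remaining event the output is still bounded by $R$, so the additional mean squared error is at most $C/n$. By (11), the average KL divergence is at most $C(\log K+\log\log(n+2))$.

In both cases, loading the label takes $O(b)$ instructions.

*Conclusion.* Run the $A$ programs one after another and add their outputs. All coordinates other than the label biases are shared. After padding, the network has width $M_0$ and depth $L=\lceil C_0\sqrt{Nn\rho}\,\rceil$. Truncation at $\bar F$ does not increase its error.

Since $R_1=1$, we have $Nn\rho\ge c(Nn)^{d/(2\beta_1+d)}\ge c\log^2(2Nn)$. Hence
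$$\Gamma\le CL\big(L+\log(2Nn)\big)\le CNn\rho .$$
Substitute these bounds in (5). The term $\log\log(n+2)/n$ occurs only for pFedBayes, and only when $1/n\le C\rho$. This proves both theorems. ∎

### B.3 Proof of Theorem 3

Each summand of (8) contains the zero tuple, so $\mathcal F$ contains every summand. It therefore suffices to treat one class $\mathcal F(\beta,R,\boldsymbol\Delta)$ with $R\le1$. We use Assouad's method [31].

*A hypercube.* Let $k\le N$, $t=Nn/k$, $0<\delta\le\phi(t)$ and $m=\lceil t\delta\rceil$. Then $m\le2(1+R^2t)^{d/(2\beta+d)}$, and so
$$\delta\le CR^2m^{-2\beta/d}. \tag{14}$$
For $h=cm^{-1/d}$, a maximal $3h$-separated subset of $\mathcal X$ has at least $m$ points $x_1,\dots,x_m$. Fix a smooth function $0\le\psi\le1$, supported in the unit ball and equal to one on the ball of radius $\frac12$. Divide the clients into $k$ groups of size at most $2N/k$, and let $\kappa(i)$ be the group of client $i$. For signs $s_{r,l}\in\{-1,1\}$, set
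$$f^i(x)=\epsilon\sum_{l=1}^ms_{\kappa(i),l}\,\psi\big((x-x_l)/h\big),\qquad \epsilon^2=c_1\delta .$$
For small $c_1$, (14) gives $f^i\in\mathcal H^\beta(R)$. Each tuple has $\|f^i\|_\infty^2\le\delta$ and contains at most $\min\{k,2^m\}$ distinct functions.

Flipping one sign changes the law of the data by a KL divergence of at most $4t\epsilon^2C_\nu h^d\le Cc_1\le\frac12$. The total variation distance is thus at most $\frac12$. For $\varphi(u)=1-e^{-u^2/8}$ and every real $u$,
$$\varphi(u-\epsilon)+\varphi(u+\epsilon)\ge\epsilon^2/16 .$$
Under uniformly random signs, each client therefore has expected loss at least $\epsilon^2/64$ at every point within $h/2$ of some $x_l$. These points have mass at least $mc_\nu(h/2)^d\ge c$. The Bayes risk is at least $c\delta$.

*Fitting the profile.* Let $K$ be the smallest index with $\Delta_K^2<\rho/2$, and put $\delta=\rho/8$. Any tuple in $\mathcal H^\beta(R)$ with at most $K$ distinct functions and $\|f^i\|_\infty^2\le\delta$ belongs to the class. Indeed, the center zero satisfies the constraints with index below $K$, and the other constraints hold with zero error.

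By (7), $\phi(Nn/K)+(\log K)/n\ge\rho/2$. If $\phi(Nn/K)\ge\rho/4$, use the hypercube with $k=K$. Otherwise $\log K\ge n\rho/4$, so $K\ge2$. Use $k=N$, which is allowed because $\delta\le\phi(n)$. Then
$$m=\lceil n\rho/8\rceil\le\lceil\tfrac12\log K\rceil\le\log_2K,$$
so again there are at most $K$ distinct functions. In both cases the hypercube lies in the class and forces a risk of at least $c\rho$. ∎

### B.4 Proof of Theorem 5

The upper bounds follow from Theorems 2 and 4 with $\beta=d=1$ and two clusters, since $\rho\le C/n$ for $N\ge n$.

For the lower bound, put $\Theta=\log\log n$. Define the following expectations at the minimizer of (3):
$$\bar\ell=\mathbb E\frac1N\sum_i\mathbb E_{\hat q^i}\ell^i,\qquad \bar I=\mathbb E\frac1N\Big(\sum_i\mathrm{KL}(\hat q^i\|\hat w)+\Gamma\Big).$$
We may assume that $\mathbb E\,\mathrm{Err}\le\Theta/n$, since otherwise there is nothing to prove.

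*Step 1: a candidate that fits noise.* We show that, for some $c_2>0$,
$$\bar\ell+\zeta\bar I\le(\zeta/2-c_2)\Theta+C. \tag{15}$$
Let $S=\lceil\sqrt{\log n}\,\rceil$ and $\psi_k=2\Lambda^{\circ k}-1$ for $k\le S$, where $\Lambda(t)=1-|2t-1|$. The map $\Lambda$ preserves the uniform distribution and is symmetric about $\frac12$. Hence the $\psi_k$ are orthogonal, with squared norm $\frac13$.

For large $n$, Hoeffding's inequality shows that, with probability at least $\frac12$, we have $\sum_j(\psi_k-\psi_{k'})^2(x^i_j)\ge n/2$ for all $k\ne k'$. Sudakov's inequality [30] states that $S$ centered jointly Gaussian variables at mutual $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log S}$. Conditioning on the inputs, we obtain
$$\mathbb E\max_{k\le S}\sum_j\varepsilon^i_j\psi_k(x^i_j)\ge c_0\sqrt{n\log S} \tag{16}$$
for an absolute constant $c_0>0$. Let $k_i$ attain this maximum.

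Let $\xi\sim\mathcal N(0,1)$ be independent of the data. Fix $D\ge1$ such that $p=\mathbb P(|\xi|>D)$ satisfies $(1-p)c_0-\sqrt2\,p\ge c_0/2$. Put $\epsilon=\frac{c_0}2\sqrt{(\log S)/n}$. Write $[v]_r$ for the truncation of $v$ to $[-r,r]$, and define
$$\Psi(x,t)=[t]_1+\epsilon\sum_{k=1}^S[\psi_k(x)]_{b_k(t)},\qquad b_k(t)=\mathrm{sat}\big(D+1-\big||t|-3S-4Dk\big|\big).$$
The $b_k$ have disjoint supports, so $|\Psi|\le1+\epsilon\le2$.

Let $V=4(3+4D)S$ and $t_i=(-1)^i(3S+4Dk_i)$. A program of length $O(S)$ computes $\Psi(x,V(z_+-\frac12))$ from a personal bias $z$. Give client $i$ the bias $z=\frac12+(t_i+\xi)/V$, and share all other coordinates. This candidate depends on the data, which is allowed because (3) is minimized for each realization.

By (11), the average KL divergence is at most $\log S+C\le\Theta/2+C$. For large $n$, the penalty satisfies $\Gamma\le CS(S+\log(Nn))\le N$. To bound the expected value of $\ell^i$, condition on $\xi$.

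- If $|\xi|\le D$, then $f_\theta-f^i=\epsilon\psi_{k_i}$. By (16), the expectation is at most $n\epsilon^2/2-c_0\epsilon\sqrt{n\log S}$.
- If $D<|\xi|<3S$, then $f_\theta-f^i$ is one of $S$ fixed functions bounded by $\epsilon$. By the Gaussian maximal inequality, the expectation is at most $n\epsilon^2/2+\epsilon\sqrt{2n\log S}$.
- The event $|\xi|\ge3S$ has probability at most $2n^{-4}$. On it the expectation is at most $8n$.

The total is at most $-\frac18c_0^2\log S+C$. This proves (15).

*Step 2: the cost of separating the clusters.* We show that
$$\bar I\ge\Theta/2-C. \tag{17}$$
Consider product Gaussians $q,q'$ with finite KL divergence to a product Gaussian $w$. Where $w$ has a point mass, $q$ and $q'$ have the same point mass, and we discard those coordinates. In the others put
$$a_m=\log\frac{\sigma_m^2+\sigma_m'^2}{2\sigma_m\sigma_m'},\qquad a'_m=\frac{(\mu_m-\mu'_m)^2}{2(\sigma_m^2+\sigma_m'^2)} .$$
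Both are nonnegative, and the affinity $\mathfrak a=\int\sqrt{dq\,dq'}$ equals $\exp\{-\frac12\sum_m(a_m+a'_m)\}$. Minimizing over $w$ by moment matching gives
$$\mathrm{KL}(q\|w)+\mathrm{KL}(q'\|w)\ge\sum_m\big[a_m+\log(1+a'_m)\big]\ge\log\big(1+2\log(1/\mathfrak a)\big). \tag{18}$$

Pair clients $2j-1$ and $2j$, and choose a pair uniformly at random. By Markov's inequality, with probability at least $1-2\Theta/\sqrt n$, the two Hellinger errors sum to at most $n^{-1/2}$.

Let $\Omega$ be the set of $\theta$ for which $\{x:f_\theta(x)\ge0\}$ has measure at least $\frac12$. The odd client has $H_i^2\ge c$ on $\Omega$, and the even client has $H_i^2\ge c$ on $\Omega^c$. On the event above, therefore,
$$\mathfrak a\le\sqrt{\hat q^{2j-1}(\Omega)}+\sqrt{\hat q^{2j}(\Omega^c)}\le Cn^{-1/4}.$$
By (18), the two KL divergences then sum to at least $\Theta-C$. Taking expectations proves (17).

*Step 3: fitting noise causes error.* Inequalities (15) and (17) give $-\bar\ell\ge c_2\Theta-C$.

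By (12), condition (4) holds with $(\alpha,\omega)=(1,0)$, so Lemma 1 gives $-\bar\ell\le\bar I+C$. Together with (15) and $\zeta>1$, this implies $\bar I\le C_3\Theta$ for a constant $C_3$ and all large $n$.

Fix $\alpha>1$ with $\alpha c_2\ge C_3+1$. For $|u|\le\bar F+1$, we have $e^{\alpha(\alpha-1)u^2/2}-1\le C_\alpha(1-e^{-u^2/8})$. By (12), condition (4) holds with $\omega=-C_\alpha$. Lemma 1 now yields
$$C_\alpha\,n\,\mathbb E\,\mathrm{Err}\ge-\alpha\bar\ell-\bar I-C\ge\Theta-C .$$
This proves the lower bound for large $n$. ∎

## References

[1] X. Zhang, W. Li, Y. Shao, Y. Liu, K. Zhou, and Y. Li, "Federated learning via variational Bayesian inference: Personalization, sparsity and clustering," arXiv:2303.04345.

[2] X. Zhang, Y. Li, W. Li, K. Guo, and Y. Shao, "Personalized federated learning via variational Bayesian inference," *ICML*, 2022.

[3] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

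[4] M. Kim and T. Hospedales, "FedHB: Hierarchical Bayesian federated learning," *JMLR*, vol. 26, 2025.

[5] H. Chen et al., "Bayesian personalized federated learning with shared and personalized uncertainty representations," arXiv:2309.15499.

[6] A. Pentina and C. Lampert, "A PAC-Bayesian bound for lifelong learning," *ICML*, 2014.

[7] C. Riou, P. Alquier, and B.-E. Chérief-Abdellatif, "Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes," arXiv:2302.11709.

[8] P. Alquier and J. Ridgway, "Concentration of tempered posteriors and of their variational approximations," *Ann. Statist.*, 2020.

[9] Y. Yang, D. Pati, and A. Bhattacharya, "α-variational inference with statistical guarantees," *Ann. Statist.*, 2020.

[10] B.-E. Chérief-Abdellatif, "Convergence rates of variational inference in sparse deep learning," *ICML*, 2020.

[11] S. Donnet, V. Rivoirard, J. Rousseau, and C. Scricciolo, "Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures," *Bernoulli*, 2018.

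[12] S. Chen, Q. Zheng, Q. Long, and W. J. Su, "Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?" *JMLR*, 2023.

[13] Y. Duan and K. Wang, "Adaptive and robust multi-task learning," *Ann. Statist.*, 2023.

[14] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," *NeurIPS*, 2020.

[15] C. Gao, A. W. van der Vaart, and H. H. Zhou, "A general framework for Bayes structured linear models," *Ann. Statist.*, 2020.

[16] T. T. Cai and H. Pu, "Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure," arXiv:2401.12272.

[17] J. Ren, C. M. Madrid Padilla, Y. Chen, and O. H. Madrid Padilla, "Transfer learning in nonparametric regression with deep ReLU networks," arXiv:2608.20255.

[18] R. Nakada and M. Imaizumi, "Adaptive approximation and generalization of deep neural network with intrinsic dimensionality," *JMLR*, vol. 21, 2020.

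[19] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539.

[20] W. Ou and H. Bölcskei, "Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression," arXiv:2410.06378.

[21] T. Nagler, "Optimal approximation of smooth functions by ReLU neural networks," arXiv:2610.22693.

[22] P. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, 1998.

[23] D. Yarotsky and A. Zhevnerchuk, "The phase diagram of approximation rates for deep neural networks," *NeurIPS*, 2020.

[24] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," *ICLR*, 2022.

[25] H. Siegelmann and E. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, 1995.

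[26] B. Chazelle, J. Kilian, R. Rubinfeld, and A. Tal, "The Bloomier filter: An efficient data structure for static support lookup tables," *SODA*, 2004.

[27] I. Müller, P. Sanders, R. Schulze, and W. Zhou, "Retrieval and perfect hashing using fingerprinting," *SEA*, 2014.

[28] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[29] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[30] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[31] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
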